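# Minimax Rates for Localized Structured Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** When inputs and outputs are made of parts, each training example contains many local examples, but these are correlated. For $n$ examples with $|P|$ parts, each correlated with about $\tau$ others, Ciliberto, Bach and Rudi bounded the excess risk by $(\tau/(n|P|))^{1/4}$. We show that under their locality assumptions $\tau$ can be replaced by $\sigma^2+\tau/n$, where $\sigma$ is the label noise. On sequences and grids the resulting rate is minimax optimal. If the maximal correlation between parts decays, the minimax rate improves to $(\sigma^2/(n|P|))^{1/4}+(\tau/(n|P|))^{1/2}$. Ridge regression can miss this second rate by a polynomial factor. We give an estimator that attains both rates without knowing $\tau$, even from a single example.

## 1 Introduction

In many structured prediction problems, such as image segmentation or sequence labeling, each part of the output depends on a small part of the input. A sample of $n$ examples with $|P|$ parts then provides $n|P|$ observations of one local relation. Parts of the same input are dependent, and a basic question is how much this dependence costs. Ciliberto, Bach and Rudi [1] formalized the question and gave a rate in which the number $n|P|$ is divided by the correlation volume $\tau$.

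Later work improved the rate $n^{-1/4}$ of least-squares structured prediction [2] under capacity, source or margin conditions [3, 4], but does not account for parts. Generalization bounds that exploit weak dependence are given in [5, 6, 7]. The closest results concern regression. There, mixing times are known to affect only lower-order terms after a burn-in, under hypercontractivity or norm equivalence [8, 9], or along suitable Markov chains [10]. Mixing can also be dispensed with for linear models under a small-ball condition, given more trajectories than dimensions [11]. None of these hypotheses follows from the assumption of [1], which constrains only one number for each pair of parts.

In this paper we provide: 1) a sharper bound under the assumptions of [1], 2) a new estimator with a faster rate under a stronger, still pairwise, assumption, and 3) matching lower bounds for both. The bounds hold at every sample size and contain no logarithmic factors.

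## 2 Learning with Three Forms of Locality

Let $P$ be a finite index set with a distance $d$, and write $x_p\in[X]$ and $y_p\in[Y]$ for the parts of an input $x$ and a label $y$. Parts of inputs are compared by a kernel $\bar k$ with $\bar k(\xi,\xi)\le\mathsf r$. Fix $\gamma\in[0,\infty]$, with the convention $e^{-\gamma d(p,p)}=1$. The first two assumptions are those of [1].

**Assumption 1 (Between-locality).** There is a Markov kernel $\mu$ such that, for every $p$, the law of $y_p$ given $x$ is $\mu(\cdot|x_p)$.

**Assumption 2 (Within-locality, WL).** For independent inputs $x,x'$ and all $p,q\in P$,
$$\mathsf C_{p,q}=\mathbb E\big[\bar k(x_p,x_q)^2-\bar k(x_p,x'_q)^2\big]\quad\text{satisfies}\quad|\mathsf C_{p,q}|\le\mathsf r^2e^{-\gamma d(p,q)}.$$

WL allows correlations of different features to cancel. The next assumption excludes this, and it implies WL (Lemma 6).

**Assumption 3 (Strong within-locality, SWL).** For all $p,q\in P$ and all square-integrable real functions $u,v$,
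$$|\mathrm{Cov}(u(x_p),v(x_q))|\le e^{-\gamma d(p,q)}\sqrt{\mathrm{Var}\,u(x_p)\,\mathrm{Var}\,v(x_q)}.$$

SWL holds for stationary reversible Markov chains with an absolute spectral gap. It holds with $\gamma=\infty$ for pairwise independent parts. We measure the dependence by
$$\tau=\frac1{|P|}\sum_{p,q}e^{-\gamma d(p,q)},\qquad\bar\tau=\max_p\sum_qe^{-\gamma d(p,q)},\qquad1\le\tau\le\bar\tau\le|P|.$$
The constant of [1] is $\mathsf s=\mathsf r^2\tau$. On grids of fixed dimension, $\tau$ and $\bar\tau$ have the same order.

**Contributions.** The following statement summarizes Thms. 3 and 4 of Sec. 5.

**Theorem 1 (Informal: Minimax Rates & Locality).** *Normalize the kernel, the loss and the target, and let the noise level be $\sigma\le1$. On sequences and grids, under between-locality, the minimax excess risk has order*
$$\left(\frac{\sigma^2+\tau/n}{n|P|}\right)^{1/4}\ \text{ under WL},\qquad\left(\frac{\sigma^2}{n|P|}\right)^{1/4}+\left(\frac{\bar\tau}{n|P|}\right)^{1/2}\ \text{ under SWL}.$$
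*The upper bounds hold for every distance $d$.*

Since WL always holds with $\gamma=0$, the rate $(n|P|)^{-1/4}$ requires no decay of correlations at all once $n\ge|P|$.

**Example 1 (Sequences).** Let $d(p,q)=|p-q|$, so that $\tau\asymp\min(|P|,1+1/\gamma)$. If $|P|=n$ and $\gamma=1/n$, the bound of [1] is $n^{-1/4}$ and ours is $n^{-1/2}$. If $\gamma>0$ is fixed and the labels are deterministic, the bound of [1] is $(n|P|)^{-1/4}$. Ours is then $n^{-1/2}|P|^{-1/4}$ under WL and $(n|P|)^{-1/2}$ under SWL.

## 3 Problem Formulation

We observe $n$ independent pairs $(x_i,y_i)$ with law $\rho$, and set $N=n|P|$. As in [1, Thm. 4], the risk of $f:X\to Z$ is
$$\mathcal E(f)=\mathbb E\,\frac1{|P|}\sum_pL_p(f(x)_p,y_p|x_p),\qquad L_p(\zeta,\eta|\xi)=\langle\psi(\zeta,\xi,p),\varphi(\eta)\rangle_{\mathcal H},$$
where $\psi,\varphi$ are bounded maps into a separable Hilbert space $\mathcal H$. We write $f^*$ for a minimizer of $\mathcal E$ and set
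$$\mathsf c_\triangle^2=\sup_{z,x}\frac1{|P|}\sum_p\|\psi(z_p,x_p,p)\|^2,\qquad g^*(x,p)=\mathbb E[\varphi(y_p)|x].$$
Minimizers over $Z$ are assumed to exist and to be measurable.

**Regularity.** Let $\mathcal F$ be the reproducing kernel Hilbert space of $\bar k$, assumed separable. A Hilbert–Schmidt operator $G:\mathcal H\to\mathcal F$, with Hilbert–Schmidt norm $|G|$, represents the function $\xi\mapsto G^*\bar k_\xi$. Under Assumption 1, $g^*(x,p)$ depends only on $x_p$. We call the problem *$\mathsf g$-regular* if moreover $g^*(x,p)=G^*\bar k_{x_p}$ almost surely, for some $G$ with $|G|\le\mathsf g$. This is the regularity condition of [1].

**Noise Level.** Let $\varepsilon_p=\varphi(y_p)-g^*(x,p)$. We denote by $\sigma$ any number such that, almost surely,
$$\mathbb E\Big[\big\|\textstyle\sum_pa_p\varepsilon_p\big\|^2\,\Big|\,x\Big]\le\sigma^2\sum_pa_p^2\qquad\text{for all }a\in\mathbb R^P.\tag{1}$$
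Such a number always exists. In the graphical model by which [1] describes between-locality, the $y_p$ are independent given $x$, and we can take $\sigma=\sup\|\varphi\|$. For deterministic labels, $\sigma=0$.

## 4 Algorithm

For an input $x$, define $\Phi_x:\mathcal F\to\mathbb R^P$ and the covariance of its parts by
$$\Phi_xv=|P|^{-1/2}(v(x_p))_{p},\qquad M_x=\Phi_x^*\Phi_x=\frac1{|P|}\sum_p\bar k_{x_p}\otimes\bar k_{x_p}.$$
Write $\Phi_i,M_i$ when $x=x_i$. The $i$-th label is encoded by $\mathbf Y_i:\mathcal H\to\mathbb R^P$, with $\mathbf Y_iw=|P|^{-1/2}(\langle\varphi([y_i]_p),w\rangle)_p$. Ridge regression on the first $k$ examples, with penalty $t>0$, is
$$G_k=W_k^{-1}\sum_{i=1}^k\Phi_i^*\mathbf Y_i,\qquad W_k=t+\sum_{i=1}^kM_i.\tag{2}$$
Any estimate $\widehat G$, possibly depending on $x$, is decoded as
$$x\mapsto\operatorname*{argmin}_{z\in Z}\sum_p\langle\psi(z_p,x_p,p),\widehat G^*\bar k_{x_p}\rangle.\tag{3}$$

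**Ridge Estimator.** The estimator $\widehat f$ decodes $G_n$ with $t=n\lambda$. It is the estimator of [1], with an auxiliary dataset containing each of the $N$ parts once.

**Corrected Estimator.** Ridge regression can make large errors in directions that are common in the test input and rare in the training set. The parts of the test input reveal these directions, so we can penalize them. Let $h=\lceil n/3\rceil$ and $t=h\lambda$, and let $T_+$ denote the positive part of a self-adjoint operator $T$.

> **Algorithm 1: Corrected Localized Structured Prediction**
>
> **Average** the ridge solutions: $\bar G=\frac1h\sum_{k=h-1}^{2h-2}G_k$.
>
> **Compare** the test input $x$ with each example $i\in\mathcal I=\{2h-1,\dots,3h-2\}$:
> $$\Gamma_i=(M_x/2-M_i)_+,\qquad V_i=M_i+\lambda+\Gamma_i.$$
> **Correct** the average:
> $$\widetilde G=\bar G+\frac1h\sum_{i\in\mathcal I}V_i^{-1}\Phi_i^*(\mathbf Y_i-\Phi_i\bar G).$$
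> **Return** $\widetilde f(x)$, the decoding (3) of $\widetilde G$.

Note that $3h-2\le n\le3h$. The averaging step is an online-to-batch conversion [12]. Letting the test input enter the regularizer goes back to [13, 14], where a different penalty is used.

**Remark 1 (Evaluating $\widetilde f$).** Both estimators are linear in the embedded labels, with coefficients $\alpha_{iq}(x,p)$ computable from the Gram matrix of the training and test parts. Thus (3) minimizes $\sum_{p,i,q}\alpha_{iq}(x,p)L_p(z_p,[y_i]_q|x_p)$. This has the same form as the decoding problem of [1], and it requires neither $\psi$ nor $\varphi$.

## 5 Generalization Properties and Optimality

Let $C=\mathbb EM_x$ and $\mathcal N(\lambda)=\operatorname{Tr}C(C+\lambda)^{-1}$. Our benchmark is
$$\mathcal R(\lambda)=\inf_G\Big\{\mathbb E\frac1{|P|}\sum_p\|G^*\bar k_{x_p}-g^*(x,p)\|^2+\lambda|G|^2\Big\}+\frac{\sigma^2\mathcal N(\lambda)}N.$$
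This is the form of the squared error bound for ridge regression on $N$ *independent* observations [15]. The dependence between parts will enter only through
$$\kappa_1=\mathsf r\sqrt{\tau/|P|}\quad\text{under WL},\qquad\kappa_2=\mathsf r\,\bar\tau/|P|\quad\text{under SWL}.$$

**Theorem 2 (Oracle Inequalities).** *Let $n\ge1$ and $\lambda>0$.*

*(i) Under WL,*
$$\mathbb E\,\mathcal E(\widehat f)-\mathcal E(f^*)\le2\,\mathsf c_\triangle\Big(2+\frac{\sqrt2\,\kappa_1}{n\lambda}\Big)\mathcal R(\lambda)^{1/2}.$$

*(ii) With $\kappa=\kappa_1$ under WL, and with $\kappa=\kappa_2$ under SWL,*
$$\mathbb E\,\mathcal E(\widetilde f)-\mathcal E(f^*)\le32\,\mathsf c_\triangle\Big(1+\frac\kappa{n\lambda}\Big)^{1/2}\mathcal R(\lambda)^{1/2}.$$

Thm. 2, proved in Appendices C and D, requires neither between-locality nor regularity. To derive rates, let $Q\ge1$ and $\alpha\in[0,1]$ satisfy the capacity condition [16]
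$$\mathcal N(\lambda)\le Q(\mathsf r/\lambda)^\alpha\ \text{ for all }\lambda>0,\qquad\text{and set}\qquad\lambda_\alpha=\mathsf r\Big(\frac{Q\sigma^2}{\mathsf r\,\mathsf g^2N}\Big)^{\frac1{1+\alpha}}.\tag{4}$$
This condition always holds with $Q=\alpha=1$, and we reserve $\lambda_1=(\sigma/\mathsf g)\sqrt{\mathsf r/N}$ for that choice.

**Theorem 3 (Improved Learning Rates).** *Let the problem be $\mathsf g$-regular and satisfy (4).*

*(i) Under WL, the ridge estimator with $\lambda=(\lambda_\alpha^2+\kappa_1^2/n^2)^{1/2}$ has expected excess risk at most $10\,\mathsf c_\triangle\mathsf g\sqrt\lambda$. In particular, with no capacity assumption,*
$$\mathbb E\,\mathcal E(\widehat f)-\mathcal E(f^*)\le10\,\mathsf c_\triangle\,\mathsf g\left(\frac{\mathsf r\sigma^2/\mathsf g^2}{n|P|}+\frac{\mathsf s}{n^2|P|}\right)^{1/4}.\tag{5}$$

*(ii) Take $\lambda=\max(\lambda_\alpha,\mathsf r/N)$, which does not depend on $\gamma$ or $d$. With $\kappa=\kappa_1$ under WL, and with $\kappa=\kappa_2$ under SWL,*
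$$\mathbb E\,\mathcal E(\widetilde f)-\mathcal E(f^*)\le64\,\mathsf c_\triangle\,\mathsf g\,(\lambda_\alpha+\kappa/n)^{1/2}.\tag{6}$$

For comparison, the bound stated in [1, Thm. 4] for $m$ subsampled parts is
$$12\,\mathsf c_\triangle\,\mathsf g\left(\frac{\mathsf r^2}m+\frac{\mathsf r^2}{n|P|}+\frac{\mathsf s}{n|P|}\right)^{1/4}.\tag{7}$$
In (5), the term that carries the dependence is smaller by a factor $n$. When $\sigma^2\le\mathsf r\mathsf g^2$, (5) is below (7) for every $m$. Under SWL with bounded $\bar\tau$, (6) gives the rate $(n|P|)^{-1/(2+2\alpha)}$ for every $n\ge1$.

**Remark 2 (Role of the Noise).** Bound (7) has no noise parameter because its proof [1, App. F.2] replaces $\mathbb E[\langle\varphi(y_p),\varphi(y_q)\rangle|x]$ by the inner product of the conditional means. The next theorem shows that the dependence on $\sigma$ in (5) is necessary. Hence (7) needs a restriction such as $\sigma^2\lesssim\mathsf r\mathsf g^2$. Our proofs do not rely on (7).

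**Optimality.** Let $P=\{1,\dots,S\}^D$ with the $\ell_1$ distance. Let $[X]$ be the ball of radius $\sqrt{\mathsf r}$ in $\ell^2$ with the linear kernel, and $X=[X]^P$. Take real labels bounded by $\sigma+\mathsf g\sqrt{\mathsf r}$, outputs $Z=\{\pm1\}^P$ and $L_p(\zeta,\eta)=-\zeta\eta$. Up to a term independent of the prediction, this is a weighted Hamming loss, and $\mathsf c_\triangle=1$. Among the $\mathsf g$-regular laws satisfying Assumption 1 and (1), let $\mathcal P_1$ consist of those satisfying WL and $\mathcal P_2$ of those satisfying SWL.

**Theorem 4 (Minimax Rates).** *There is $c_D>0$, depending only on $D$, such that for all $n,S,\gamma,\sigma,\mathsf r,\mathsf g$ and $j\in\{1,2\}$,*
$$c_D\,\mathsf g\min\Big(\mathsf r,\lambda_1+\frac{\kappa_j}n\Big)^{1/2}\le\inf_{f_n}\sup_{\rho\in\mathcal P_j}\big[\mathbb E\,\mathcal E(f_n)-\mathcal E(f^*)\big]\le64\,\mathsf g\min\Big(\mathsf r,\lambda_1+\frac{\kappa_j}n\Big)^{1/2},$$
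*where the infimum is over all, possibly randomized, estimators. If $\mathcal P_j$ is further restricted by (4) with $Q=1$, and $\mathsf r/N\le\lambda_\alpha\le\mathsf r$, the minimax risk is at least $\mathsf g\sqrt{\lambda_\alpha}/8$.*

The proof is in Appendix E. It shows in particular that, for fixed $\sigma>0$, the exponent $1/4$ of $n|P|$ cannot be improved without further assumptions.

**The Need for a Correction.** Ridge regression attains the optimal rate under WL. Under SWL it does not, as we prove in Appendix F.

**Proposition 5 (Suboptimality of Ridge).** *There is $c>0$ such that the following holds for infinitely many $|P|$. Some problem with $n=1$, pairwise independent parts, $\sigma=0$, $\mathsf r=1$, $\mathsf g^2=6$ and $\mathsf c_\triangle^2=2$ satisfies*
$$\inf_{\lambda>0}\ \mathbb E\,\mathcal E(\widehat f)-\mathcal E(f^*)\ge c\,|P|^{-2/5}.$$

On the same problem, (6) gives $O(|P|^{-1/2})$.

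## 6 Conclusion

We determined the minimax rate of localized structured prediction on sequences and grids, jointly in the number of examples, the number of parts, the correlation volume and the noise. Dependence between input parts adds a term to the rate and leaves the noise term unchanged. The added term has order $n^{-1/2}(\tau/|P|)^{1/4}$ under WL and $n^{-1/2}(\tau/|P|)^{1/2}$ under SWL. We leave two questions open: 1) the exact order of the added term under a capacity condition with $\alpha<1$, and 2) how far the parts can be subsampled without losing these rates.

## References

[1] C. Ciliberto, F. Bach, A. Rudi. Localized structured prediction. NeurIPS, 2019. arXiv:1806.02402.

[2] C. Ciliberto, L. Rosasco, A. Rudi. A consistent regularization approach for structured prediction. NeurIPS, 2016.

[3] C. Ciliberto, L. Rosasco, A. Rudi. A general framework for consistent structured prediction with implicit loss embeddings. JMLR, 2020.

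[4] V. Cabannes, F. Bach, A. Rudi. Fast rates for structured prediction. COLT, 2021.

[5] B. London, B. Huang, L. Getoor. Stability and generalization in structured prediction. JMLR, 2016.

[6] W. Mustafa, Y. Lei, A. Ledent, M. Kloft. Fine-grained generalization analysis of structured output prediction. IJCAI, 2021.

[7] R. Young. How many independent samples does a satellite image contain? Generalization bounds for spatially dependent data. arXiv:2610.08227, 2026.

[8] I. Ziemann, S. Tu. Learning with little mixing. NeurIPS, 2022.

[9] I. Ziemann, S. Tu, G. J. Pappas, N. Matni. Sharp rates in dependent learning theory: avoiding sample size deflation for the square loss. arXiv:2402.05928, 2024.

[10] O. Kachaiev, L. Brogat-Motte, S. Villa, L. Rosasco. Markov chain convergence in kernel-induced geometry. arXiv:2610.13916, 2026.

[11] S. Tu, R. Frostig, M. Soltanolkotabi. Learning from many trajectories. arXiv:2203.17193, 2022.

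[12] N. Cesa-Bianchi, A. Conconi, C. Gentile. On the generalization ability of on-line learning algorithms. IEEE Trans. Inf. Theory, 2004.

[13] V. Vovk. Competitive on-line statistics. Int. Stat. Review, 2001.

[14] K. Azoury, M. Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. Machine Learning, 2001.

[15] J. Mourtada, L. Rosasco. An elementary analysis of ridge regression with random design. arXiv:2203.08564, 2022.

[16] A. Caponnetto, E. De Vito. Optimal rates for the regularized least-squares algorithm. Found. Comput. Math., 2007.

[17] F. Zhdanov, Y. Kalnishkan. An identity for kernel ridge regression. arXiv:1112.1390, 2011.

[18] R. Ahlswede, A. Winter. Strong converse for identification via quantum channels. IEEE Trans. Inf. Theory, 2002.

[19] R. Bhatia, P. Rosenthal. How and why to solve the operator equation $AX-XB=Y$. Bull. London Math. Soc., 1997.

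[20] A. Tsybakov. *Introduction to Nonparametric Estimation.* Springer, 2009.

# Appendix

- Appendix A fixes notation and translates locality into operator bounds.
- Appendix B proves the comparison inequality and two estimates for ridge regression.
- Appendices C and D prove Thms. 2 and 3.
- Appendices E and F prove Thm. 4 and Prop. 5.

**Overview of the upper bounds.** The analysis of [1] requires the empirical covariance to be within about $\lambda$ of $C$. We only require the covariance of one test input to be dominated by the *sum* of the training covariances plus $n\lambda$. This gains the factor $n$ in (5). Under SWL the domination can fail at the smaller penalty we need. Algorithm 1 enforces it through $\Gamma_i$, and Lemma 9 bounds the cost of doing so.

## A Notation and Auxiliary Results

We write $\|\cdot\|$ for vector and operator norms, and $|U|_A=|A^{1/2}U|$ for $A\succeq0$. Let $(x_0,y_0)$ be an independent test pair. Set $F_i=\mathbb E[\mathbf Y_i|x_i]$ and $\Xi_i=\mathbf Y_i-F_i$.

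In Appendices A–D we fix an arbitrary Hilbert–Schmidt operator $G$ and put
$$\mathsf a^2=\mathbb E|\Phi_0G-F_0|^2,\qquad\nu=\sigma^2\mathcal N(\lambda)/N,\qquad\mathcal R=\mathsf a^2+\lambda|G|^2+\nu.$$
It suffices to prove Thm. 2 with $\mathcal R$ in place of $\mathcal R(\lambda)$ and then take the infimum over $G$.

Condition (1) says that $\mathbb E[\Xi_i\Xi_i^*|x_i]\preceq\sigma^2/|P|$. Given all the inputs, the $\Xi_i$ are independent and centered. Hence, for operators $A,T_i$ depending only on the inputs,
$$\mathbb E\Big|A+\sum_iT_i\Xi_i\Big|^2\le\mathbb E|A|^2+\frac{\sigma^2}{|P|}\sum_i\mathbb E|T_i|^2.\tag{8}$$
By operator convexity of the inverse, a random $\Sigma\succeq0$ of bounded trace satisfies
$$\mathbb E\operatorname{Tr}\Sigma(\Sigma+t)^{-1}\le\operatorname{Tr}\,(\mathbb E\Sigma)(\mathbb E\Sigma+t)^{-1}.\tag{9}$$

**Lemma 6.** *Under WL, $\mathbb E\|M_0-M_1\|^2\le2\kappa_1^2$. SWL implies both WL and $\mathbb E(M_0-C)^2\preceq\kappa_2C$.*

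*Proof.* Since $\langle\bar k_\xi\otimes\bar k_\xi,\bar k_{\xi'}\otimes\bar k_{\xi'}\rangle=\bar k(\xi,\xi')^2$, WL gives
$$\mathbb E\|M_0-M_1\|^2\le\mathbb E|M_0-M_1|^2=\frac2{|P|^2}\sum_{p,q}\mathsf C_{p,q}\le2\kappa_1^2.$$
By expansion in an orthonormal basis and Cauchy–Schwarz, SWL extends to Hilbert-valued functions:
$$|\mathbb E\langle u(x_p),v(x_q)\rangle-\langle\mathbb Eu(x_p),\mathbb Ev(x_q)\rangle|\le e^{-\gamma d(p,q)}\big(\mathbb E\|u(x_p)\|^2\,\mathbb E\|v(x_q)\|^2\big)^{1/2}.$$
The choice $u(\xi)=v(\xi)=\bar k_\xi\otimes\bar k_\xi$ gives WL. Next, for $w\in\mathcal F$, choose $u(\xi)=v(\xi)=w(\xi)\bar k_\xi$ and let $s_p^2=\mathbb Ew(x_p)^2$. Using $2s_ps_q\le s_p^2+s_q^2$,
$$\mathbb E\|(M_0-C)w\|^2\le\frac{\mathsf r}{|P|^2}\sum_{p,q}e^{-\gamma d(p,q)}s_ps_q\le\frac{\mathsf r\bar\tau}{|P|^2}\sum_ps_p^2=\kappa_2\langle w,Cw\rangle.\qquad\square$$

## B Comparison Inequality and Ridge Estimates

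The next lemma is the comparison inequality of [1, 2], stopped before its last use of Cauchy–Schwarz. We need its right side to be a first moment.

**Lemma 7.** *If $f$ decodes $\widehat G$, then $\mathbb E\,\mathcal E(f)-\mathcal E(f^*)\le2\mathsf c_\triangle\,\mathbb E|\Phi_0\widehat G-F_0|$.*

*Proof.* Fix the test input $x$ and let $\Delta_p=\psi(f(x)_p,x_p,p)-\psi(f^*(x)_p,x_p,p)$. By (3), $\sum_p\langle\Delta_p,\widehat G^*\bar k_{x_p}\rangle\le0$. The excess risk at $x$ is therefore
$$\frac1{|P|}\sum_p\langle\Delta_p,g^*(x,p)\rangle\le\frac1{|P|}\sum_p\langle\Delta_p,g^*(x,p)-\widehat G^*\bar k_{x_p}\rangle\le2\mathsf c_\triangle|\Phi_0\widehat G-F_0|.\qquad\square$$

With the notation of (2), define
$$\Theta_k=\Phi_0G_k-F_0,\qquad H_k=\Phi_0W_k^{-1}\Phi_0^*,\qquad\nu_k=\frac{\sigma^2}{|P|}\operatorname{Tr}C\big((k+1)C+t\big)^{-1}.$$
Also let
$$\mathcal L_k(G')=\sum_{i=1}^k|\Phi_iG'-F_i|^2+t|G'|^2,\qquad\mathcal J_k=\mathbb E\min\mathcal L_k.$$
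Evaluating $\mathcal L_k$ at $G$ shows that $0\le\mathcal J_k\le k\mathsf a^2+t|G|^2$.

The two estimates below are block versions of the online ridge identity [14, 17] and of the exchangeability argument of [15]. They use no locality assumption.

**Lemma 8.** *For every $k\ge0$,*
$$\mathbb E|\Theta_k|^2_{(I+H_k)^{-1}}\le\mathcal J_{k+1}-\mathcal J_k+\nu_k,\qquad\mathbb E|(I+H_k)^{-1}\Theta_k|^2\le\frac{\mathcal J_{k+1}}{k+1}+\nu_k.$$

*Proof.* Write $H=H_k$ and $W=W_k$. Let $G^\circ$ minimize $\mathcal L_k$, and let $\Theta^\circ=\Phi_0G^\circ-F_0$. Then
$$\Theta_k=\Theta^\circ+\sum_{i=1}^k\Phi_0W^{-1}\Phi_i^*\Xi_i.$$

*The noiseless term.* Let $\mathcal L^+(G')=\mathcal L_k(G')+|\Phi_0G'-F_0|^2$, so that $\mathbb E\min\mathcal L^+=\mathcal J_{k+1}$. We have
$$\mathcal L^+(G^\circ+A)=\min\mathcal L_k+|A|_W^2+|\Theta^\circ+\Phi_0A|^2.$$
At the minimum, the residual $\Theta^+=\Theta^\circ+\Phi_0A$ satisfies $A=-W^{-1}\Phi_0^*\Theta^+$. Hence
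$$\Theta^+=(I+H)^{-1}\Theta^\circ,\qquad\min\mathcal L^+-\min\mathcal L_k=|\Theta^\circ|^2_{(I+H)^{-1}}.$$
The second identity gives $\mathbb E|\Theta^\circ|^2_{(I+H)^{-1}}=\mathcal J_{k+1}-\mathcal J_k$. Since $\mathcal L^+$ is symmetric in $x_0,\dots,x_k$, the $k+1$ residuals of its minimizer have the same second moment. Thus $\mathbb E|(I+H)^{-1}\Theta^\circ|^2\le\mathcal J_{k+1}/(k+1)$.

*The noise term.* We apply (8). Since $\sum_{i=1}^kM_i\preceq W$ and $(I+H)^{-2}\preceq(I+H)^{-1}$, in both estimates the noise adds at most
$$\frac{\sigma^2}{|P|}\mathbb E\operatorname{Tr}H(I+H)^{-1}=\frac{\sigma^2}{|P|}\mathbb E\operatorname{Tr}M_0(\Sigma+t)^{-1}=\frac{\sigma^2}{|P|(k+1)}\mathbb E\operatorname{Tr}\Sigma(\Sigma+t)^{-1},$$
where $\Sigma=\sum_{i=0}^kM_i$. The two equalities follow from the Woodbury identity and from exchangeability. By (9), the last expression is at most $\nu_k$. $\square$

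## C Learning Rates of the Ridge Estimator

*Proof of Thm. 2(i).* Let $\delta=\|M_0-M_1\|$. For $k\ge1$ we have $M_0\preceq M_1+\delta\preceq(1+\delta/t)W_k$, and therefore
$$\|I+H_k\|\le2+\delta/t.\tag{10}$$
Take $k=n$ and $t=n\lambda$. Then $\nu_n\le\nu$ and $\mathcal J_{n+1}/(n+1)\le\mathsf a^2+\lambda|G|^2$. By Cauchy–Schwarz and Lemmas 6 and 8,
$$\mathbb E|\Theta_n|\le\big(\mathbb E(2+\delta/t)^2\big)^{1/2}\big(\mathbb E|(I+H_n)^{-1}\Theta_n|^2\big)^{1/2}\le\Big(2+\frac{\sqrt2\kappa_1}{n\lambda}\Big)\sqrt{\mathcal R}.$$
Lemma 7 concludes the proof. $\square$

## D Learning Rates of the Corrected Estimator

### D.1 Bounding the Positive Part

For a scalar $T$ and $B>0$, we have $T_+\le(T+B)^2/(4B)$. The following lemma extends the resulting moment bound to operators. Unlike the operator Chebyshev inequality of [18], it involves no trace, so it does not depend on the dimension. The proof uses the classical integral solution of the Sylvester equation [19].

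**Lemma 9.** *Let $T$ be a bounded random compact self-adjoint operator, and let $B\succeq0$ be bounded and deterministic. If $\mathbb E(T+B)^2\preceq\kappa B$, then $\mathbb E\,T_+\preceq(\kappa/4)I$.*

*Proof.* Let $(\theta_j,v_j)$ be the eigenpairs of $T$ with $\theta_j>0$, with $v_j$ orthonormal. Then $(T+B)v_j=(\theta_j+B)v_j$. For a fixed vector $w$, it follows that
$$\langle v_j,w\rangle=\langle v_j,(T+B)(\theta_j+B)^{-1}w\rangle=\int_0^\infty e^{-s\theta_j}\langle v_j,(T+B)e^{-sB}w\rangle\,ds.$$
Cauchy–Schwarz in $s$, followed by Bessel's inequality in $j$, gives
$$\langle w,T_+w\rangle=\sum_j\theta_j\langle v_j,w\rangle^2\le\frac12\int_0^\infty\|(T+B)e^{-sB}w\|^2ds.$$
The vector $e^{-sB}w$ is deterministic. The expectation of the right side is therefore at most
$$\frac\kappa2\int_0^\infty\langle w,Be^{-2sB}w\rangle\,ds\le\frac\kappa4\|w\|^2.\qquad\square$$

Take $T=M_0/2-M_i$ and $B=C/2$, so that $T+B=(M_0-C)/2-(M_i-C)$. Under SWL, independence and Lemma 6 give $\mathbb E(T+B)^2\preceq\frac54\kappa_2C=\frac52\kappa_2B$. Hence
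$$\mathbb E\,\Gamma_i\preceq\tfrac58\kappa_2I.\tag{11}$$

### D.2 Proof of Theorem 2(ii)

Here $t=h\lambda\ge n\lambda/3$. Set $\Lambda=1+\kappa/(n\lambda)$, $U_k=G-G_k$ and $U=G-\bar G$. Sums over $k$ run from $h-1$ to $2h-2$. Both $U_k$ and $U$ are independent of $x_0$ and of the examples in $\mathcal I$.

**The averaged solution.** Let $A_k=\Phi_0^*(I+H_k)^{-1}\Phi_0$. Since $k+1\ge h$, we have $\nu_k\le\sigma^2\mathcal N(\lambda)/(h|P|)\le3\nu$. Also $\Phi_0U_k=(\Phi_0G-F_0)-\Theta_k$. The first estimate of Lemma 8 telescopes, and gives
$$\frac1h\sum_k\mathbb E|U_k|_{A_k}^2\le2\mathsf a^2+2\Big(\frac{\mathcal J_{2h-1}}h+3\nu\Big)\le6\mathsf a^2+2\lambda|G|^2+6\nu\le6\mathcal R.\tag{12}$$

**The correction.** By construction, $V_i$ dominates each of $M_0/2$, $M_i+\lambda$ and $\lambda+\Gamma_i$. Therefore
$$\|\Phi_0V_i^{-1/2}\|\le\sqrt2,\qquad\|V_i^{-1/2}\Phi_i^*\|\le1,\qquad\|V_i^{-1/2}(\lambda+\Gamma_i)^{1/2}\|\le1.\tag{13}$$
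Let $R_i=V_i^{-1}(\lambda+\Gamma_i)=I-V_i^{-1}M_i$. These two expressions and (13) give, for every Hilbert–Schmidt $A$,
$$|R_iA|_{M_0}\le\sqrt2\,|A|_{\lambda+\Gamma_i},\qquad|R_iA|_{M_0}\le|A|_{M_0}+\sqrt2\,|A|_{M_i}.\tag{14}$$
With $E_i=F_i-\Phi_iG$, we have $\mathbf Y_i-\Phi_i\bar G=\Phi_iU+E_i+\Xi_i$. Consequently,
$$F_0-\Phi_0\widetilde G=E_0+\frac1h\sum_{i\in\mathcal I}\Phi_0R_iU-\frac1h\sum_{i\in\mathcal I}\Phi_0V_i^{-1}\Phi_i^*(E_i+\Xi_i).$$
By (13), the terms in $E_0$ and $E_i$ together have expected norm at most $(1+\sqrt2)\mathsf a$. Moreover,
$$|\Phi_0V_i^{-1}\Phi_i^*|^2\le2\operatorname{Tr}M_iV_i^{-1}\le2\operatorname{Tr}M_i(M_i+\lambda)^{-1}.$$
By (8) and (9), the noise term thus has second moment at most $2\sigma^2\mathcal N(\lambda)/(h|P|)\le6\nu$. Since $(1+\sqrt2)\mathsf a+\sqrt{6\nu}\le3.5\sqrt{\mathcal R}$, for any $i\in\mathcal I$,
$$\mathbb E|\Phi_0\widetilde G-F_0|\le\mathbb E|R_iU|_{M_0}+3.5\sqrt{\mathcal R}.$$
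By Lemma 7, it remains to prove
$$\mathbb E|R_iU|_{M_0}\le12.5\sqrt{\Lambda\mathcal R}.\tag{15}$$

**Proof of (15) under WL.** Lemma 6 gives $\mathbb E(2+\delta/t)\le3\sqrt2\,\Lambda$.

If $h\ge2$, every $k$ is at least $1$, and (10) yields $M_0\preceq(2+\delta/t)A_k$. By the triangle inequality, Cauchy–Schwarz and (12),
$$\mathbb E|U|_{M_0}\le\frac1h\sum_k\mathbb E\big[(2+\delta/t)^{1/2}|U_k|_{A_k}\big]\le(18\sqrt2\,\Lambda\mathcal R)^{1/2}.$$
The pairs $(U,M_i)$ and $(U,M_0)$ have the same law. The second bound in (14) now gives (15), because $(1+\sqrt2)(18\sqrt2)^{1/2}<12.5$.

If $h=1$, then $U=G$, $i=1$ and $t=\lambda$. Since $M_0/2-M_1\preceq(M_0-M_1)/2$, we have $\|\Gamma_1\|\le\delta/2$. The first bound in (14) gives
$$\mathbb E|R_1G|^2_{M_0}\le\mathbb E(2+\delta/t)\,\lambda|G|^2\le3\sqrt2\,\Lambda\mathcal R,$$
which again implies (15).

**Proof of (15) under SWL.** Let $b=t+\kappa_2$ and $\widetilde C=bC(C+b)^{-1}$. Expanding the quadratic form of $M_0(M_0+t)^{-1}\succeq0$ at $v-(M_0+t)w$ gives
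$$\langle v,M_0(M_0+t)^{-1}v\rangle\ge2\langle w,M_0v\rangle-\langle w,M_0(M_0+t)w\rangle.$$
By Lemma 6, $\mathbb EM_0(M_0+t)\preceq C(C+b)$. Taking expectations with $w=(C+b)^{-1}v$ yields
$$\mathbb E\,M_0(M_0+t)^{-1}\succeq\widetilde C/b.$$
Since $W_k\succeq t$, we also have $A_k\succeq tM_0(M_0+t)^{-1}$. By convexity, the independence of $U_k$ and $x_0$, and (12),
$$\mathbb E|U|^2_{\widetilde C}\le\frac bt\cdot6\mathcal R\le18\Lambda\mathcal R.\tag{16}$$

Split $U=U'+U''$, with $U'=C(C+b)^{-1}U$ and $U''=b(C+b)^{-1}U$. A direct computation gives $b|U'|^2+|U''|_C^2=|U|^2_{\widetilde C}$. We apply the first bound in (14) to $U'$ and the second to $U''$. By (11), $\mathbb E(\lambda+\Gamma_i)\preceq b$, so
$$\mathbb E\big[|R_iU|_{M_0}\,\big|\,U\big]\le\sqrt{2b}\,|U'|+(1+\sqrt2)|U''|_C\le\sqrt8\,|U|_{\widetilde C}.$$
Together with (16), this gives $\mathbb E|R_iU|_{M_0}\le12\sqrt{\Lambda\mathcal R}$. $\square$

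### D.3 Proof of Theorem 3

Regularity and (4) imply that, for every positive $\lambda\ge\lambda_\alpha$,
$$\mathcal R(\lambda)\le\mathsf g^2\lambda+\mathsf g^2\lambda_\alpha^{1+\alpha}\lambda^{-\alpha}\le2\mathsf g^2\lambda.$$
In (i) we have $n\lambda\ge\kappa_1$, so Thm. 2(i) gives the constant $2(2+\sqrt2)\sqrt2<10$. Formula (5) follows from $\kappa_1^2=\mathsf s/|P|$.

In (ii), Thm. 2(ii) gives the bound $32\sqrt2\,\mathsf c_\triangle\mathsf g(\lambda+\kappa/n)^{1/2}$. Since $\kappa/n\ge\mathsf r/N$, we have $\lambda+\kappa/n\le2(\lambda_\alpha+\kappa/n)$, and (6) follows. $\square$

## E Lower Bounds

We prove Thm. 4. Its upper bound follows from (6) and from the fact that every predictor has excess risk at most $2\mathsf g\sqrt{\mathsf r}$.

For the lower bound we use Assouad's method [20]. Let $e_0,e_1,\dots$ be the standard basis of $\ell^2$. Each construction chooses an integer $K$ and a number $a\le\mathsf r$. A part equal to $\sqrt a\,e_j$, with $1\le j\le K$, is said to have *type $j$*. The target is
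$$\xi\mapsto\frac{\mathsf g}{\sqrt K}\sum_{j=1}^K\omega_j\langle e_j,\xi\rangle,\qquad\omega\in\{\pm1\}^K.$$
It has norm $\mathsf g$, and it equals $\omega_j\beta$ on type $j$, where $\beta=\mathsf g\sqrt{a/K}$. A wrong sign on a typed part adds $2\beta/|P|$ to the conditional excess risk. The input law never depends on $\omega$, and we bound the average risk over uniform $\omega$.

### E.1 The Noise Term

Suppose $Q=1$ and $\mathsf r/N\le\lambda_\alpha\le\mathsf r$. Take $K=\lfloor(\mathsf r/\lambda_\alpha)^\alpha\rfloor$ and $a=K\lambda_\alpha/16\le\mathsf r$. Give the parts independent uniform types, so that SWL holds. The operator $C$ has $K$ nonzero eigenvalues, all equal to $\lambda_\alpha/16$. Hence $\mathcal N(\lambda)\le K(\lambda_\alpha/\lambda)^\alpha\le(\mathsf r/\lambda)^\alpha$.

Here $\beta=\mathsf g\sqrt{\lambda_\alpha}/4$, and $u=\beta/\sigma$ satisfies
$$u^2=\frac{(\mathsf r/\lambda_\alpha)^\alpha}{16N}\le\min\Big(\frac1{16},\frac K{8N}\Big).$$
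Let the labels be conditionally independent, with values $\pm\sigma$ and mean $\omega_j\beta$ on type $j$. Then Assumption 1 and (1) hold. Two sample laws that differ in one $\omega_j$ have Kullback–Leibler divergence
$$\frac NK\,u\log\frac{1+u}{1-u}\le\frac{4Nu^2}K\le\frac12.$$
By Pinsker's inequality, their total variation distance is at most $1/2$. Given the test input, each predicted sign is thus wrong with average probability at least $1/4$. The risk is at least $\beta/2=\mathsf g\sqrt{\lambda_\alpha}/8$, which proves the last claim of Thm. 4.

### E.2 Tiling the Grid

Let $c_0=3^{-D}$ and $l=\min(S,1+\lfloor1/\gamma\rfloor)$. Choose $J=\lfloor S/l\rfloor^D$ disjoint cubes of side $l$. They cover a fraction at least $2^{-D}\ge c_0$ of $P$. Within a cube, $e^{-\gamma d(p,q)}\ge e^{-D}\ge c_0$. Finally, $\bar\tau\le\min(S,1+2/\gamma)^D\le(3l)^D$, so
$$1/J\ge l^D/|P|\ge c_0\bar\tau/|P|.\tag{17}$$

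In the next two constructions, parts outside the cubes equal $0$ and the labels equal the target. Thus (1) holds for every $\sigma$. If type $j$ is absent from the training inputs, the predictions are independent of $\omega_j$. The average risk is therefore at least $\beta$ times the expected fraction of test parts that have an unseen type.

### E.3 The Dependence Term under SWL

Take $K=2nJ$ and $a=\mathsf r$. Each cube independently draws a uniform type $\iota$. Each of its parts then independently equals $\sqrt{\mathsf r}e_\iota$ with probability $c_0$, and $0$ otherwise.

Different cubes are independent. For $p\ne q$ in the same cube,
$$\mathrm{Cov}(u(x_p),v(x_q))=c_0^2\,\mathrm{Cov}\big(u(\sqrt{\mathsf r}e_\iota),v(\sqrt{\mathsf r}e_\iota)\big),\qquad\mathrm{Var}\,u(x_p)\ge c_0\mathrm{Var}\,u(\sqrt{\mathsf r}e_\iota),$$
and the same variance bound holds for $v$. The correlation is thus at most $c_0$ in absolute value, and SWL holds.

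The training set contains at most $nJ=K/2$ types. The risk is therefore at least $c_0^2\beta/2$, where, by (17),
$$\beta=\mathsf g\sqrt{\frac{\mathsf r}{2nJ}}\ge\mathsf g\sqrt{\frac{c_0\kappa_2}{2n}}.$$

### E.4 The Dependence Term under WL

If $J\le3$, the previous construction suffices, since it satisfies WL and has $\beta\ge\mathsf g\sqrt{\kappa_1/(6n)}$. Otherwise, discard at most one cube so that $J\ge4$ is even. The cubes still cover a fraction at least $c_0/2$ of $P$, and (17) still holds.

We give the whole input a single type, and cancel the resulting correlation with an irrelevant feature. Set
$$K=2n,\qquad a=\mathsf r\sqrt{c_0/J},\qquad a_0=a\sqrt{(J-1)(1-1/K)-1}.$$
Then $a_0$ is real and $\max(a,a_0)^2\le c_0\mathsf r^2$. Draw a uniform type $\iota$ and, independently, a uniformly random set of $J/2$ cubes. All parts in these cubes equal $\sqrt a\,e_\iota$. All parts in the other cubes equal $\sqrt{a_0}\,e_0$.

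We check WL. If $p$ or $q$ lies outside the cubes, then $\mathsf C_{p,q}=0$. Within a cube, $|\mathsf C_{p,q}|\le c_0\mathsf r^2\le\mathsf r^2e^{-\gamma d(p,q)}$. Two distinct cubes are both selected with probability $\frac14(1-\frac1{J-1})$, and both unselected with the same probability. For $p,q$ in distinct cubes, therefore,
$$4\mathsf C_{p,q}=(a^2+a_0^2)\Big(1-\frac1{J-1}\Big)-\Big(\frac{a^2}K+a_0^2\Big)=0.$$

The test type is unseen with probability at least $1/2$, and a fraction at least $c_0/4$ of the test parts carry it. By (17), $a\ge c_0\kappa_1$. The risk is thus at least
$$\frac{c_0\beta}8\ge\frac{c_0}8\,\mathsf g\sqrt{\frac{c_0\kappa_1}{2n}}.$$

### E.5 Combining the Bounds

Appendices E.3 and E.4 give a lower bound of order $\mathsf g\sqrt{\kappa_j/n}$ on $\mathcal P_j$. If $\lambda_1<\mathsf r/N$, this suffices, because $\mathsf r/N\le\kappa_j/n$. If $\mathsf r/N\le\lambda_1\le\mathsf r$, we take its maximum with the bound of Appendix E.1 for $\alpha=1$. If $\lambda_1>\mathsf r$, we decrease $\sigma$ until $\lambda_1=\mathsf r$, which only shrinks $\mathcal P_j$, and apply Appendix E.1. $\square$

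## F Suboptimality of Ridge Regression

We prove Prop. 5. Below, $c$ denotes positive absolute constants.

**Inputs.** Let $K\ge400$ be an even perfect square, $[X]=\{1,\dots,K\}$ and $|P|=K^{3/2}(K-1)$. Set $\theta=(K-1)^2/|P|$, so that $\theta\asymp K^{-1/2}$ and $\theta\le1/20$.

With probability $1-\theta$, the input is a uniformly random *balanced* word, in which all $K$ letters are equally frequent. With probability $\theta$, it omits one uniformly chosen letter and is a uniformly random word in which the other letters are equally frequent. For $p\ne q$,
$$\mathbb P(x_p=x_q)=\frac{(1-\theta)|P|/K+\theta|P|/(K-1)-1}{|P|-1}=\frac1K.$$
By symmetry among the letters, $(x_p,x_q)$ is uniform on $[X]^2$. The parts are thus pairwise independent.

**Kernel, labels and loss.** Take the kernel matrix $(I+\mathbf 1\mathbf 1^\top)^{-1}$. Its diagonal is at most $1$, and $\|v\|_{\mathcal F}^2=\|v\|_2^2+(\mathbf 1^\top v)^2$ on $\mathcal F=\mathbb R^K$. Fix $s\in\{\pm1\}^K$ with $\mathbf 1^\top s=0$, and set
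$$u=\frac{\mathbf 1}K+\frac s{\sqrt K},\qquad w=\frac{\mathbf 1+s}K,\qquad y_p=(u_{x_p},w_{x_p})\in\mathbb R^2.$$
Both $u$ and $w$ have squared $\mathcal F$-norm at most $3$. Let $Z$ consist of the pairs of vectors in $\mathbb R^P$ whose mean squares are each at most $1$, and let $L_p(z_p,y_p)=-\langle z_p,y_p\rangle$. The constants are then as stated in the proposition.

The two coordinates are estimated and decoded separately, and each contributes a nonnegative excess risk. On a balanced test input, a coordinate with target $u$ and estimate $v\ne0$ contributes
$$\frac{\|u\|_2}{\sqrt K}\big(1-\cos\angle(u,v)\big),\tag{18}$$
and likewise for $w$.

**Case $\lambda\ge K^{-2}$.** If the training input is balanced, the ridge estimate of $w$ is a positive multiple of $s+\eta\mathbf 1$, where
$$0<\eta=\frac{1+\lambda K}{1+\lambda K(K+1)}\le\frac23.$$
Its angle with $w$ is at least $\pi/4-\arctan(2/3)$. Both inputs are balanced with probability $(1-\theta)^2$, and $\|w\|_2=\sqrt{2/K}$. By (18), the expected excess risk is at least $c/K$.

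**Case $\lambda<K^{-2}$.** Suppose that the training input omits the letter $j$. The ridge estimate $v$ of $u$ minimizes
$$\frac1{K-1}\sum_{i\ne j}(v_i-u_i)^2+\lambda\|v\|_{\mathcal F}^2.$$
The optimality conditions are $\mathbf 1^\top v=-v_j$ and $v_i-u_i+\lambda(K-1)(v_i-v_j)=0$ for $i\ne j$. Summing the latter over $i\ne j$ gives
$$v_j=-\frac{1-u_j}{2+\lambda(K^2-1)}\le-0.3.$$
Comparing the objective at $v$ and at $u$ shows that $\|v\|_2\le\|v\|_{\mathcal F}\le\|u\|_{\mathcal F}\le\sqrt3$. Hence $v_j/\|v\|_2\le-0.17$. On the other hand, $\|u\|_2\ge1$ and $u_j/\|u\|_2\ge-0.05$. The angle between $u$ and $v$ is thus bounded below, and (18) is at least $c/\sqrt K$.

The training input omits a letter and the test input is balanced with probability $\theta(1-\theta)\ge c/\sqrt K$. The expected excess risk is again at least $c/K$. Since $K\asymp|P|^{2/5}$, the proposition follows. $\square$
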